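# A short proof of the counting function theorem for multi-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kowalczyk's counting function theorem. It states that, on one connected component of the space of $N$-tuples in general position in $\mathbf R^n$, a multilayer perceptron with $h$ threshold units in its first hidden layer implements at most $2\sum_{i=0}^{nh}\binom{N-1}{i}$ dichotomies. For $N>nh$ the bound is attained throughout the component exactly when that layer is fully connected to the inputs. The proof rests on one expansion of a determinant and on writing a dichotomy as a sum of simpler ones. It also gives the exact count for a partially connected first layer, on a set of tuples of positive probability: $nh$ is replaced by the number of input connections.

## 1 Introduction

A threshold unit with $n$ inputs implements exactly

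$$C(N,n)\stackrel{\rm def}{=}2\sum_{i=0}^{n}\binom{N-1}{i}$$

dichotomies of any $N$ points in general position [4]. Once hidden units are present, the number depends on the points [9]. Kowalczyk [7, Theorem 4 and Corollary 5] showed that the formula nevertheless survives, as $C(N,nh)$, on a whole connected component of the tuples in general position, and hence with positive probability. This yields an upper bound on Cover's capacity of the network.

The argument outlined in [7] has two substantial steps. A perturbation theorem shows that the count is constant on each component. The count is then found for points on the moment curve, an example taken from Sakurai [10], by means of Vandermonde determinants and their derivatives. The details of both steps are deferred to a longer paper [8].

We need neither step. We keep the moment curve, and the idea from [7] of sorting dichotomies by how often the label changes along the tuple. The only property of the curve we use is that certain determinants are positive, and the orientation determinants cannot change sign within a component. Their positivity tells us what one unit can do (Lemma 1). The network is then handled by adding up the outputs of its units (Lemma 4), with no further geometry.

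The statement of Lemma 1 is classical. Its "only if" half goes back to Gantmacher and Krein [5] (see [6, Theorem 1.1]), and the whole lemma describes the topes of the alternating oriented matroid [3, Section 9.4]. We prove it from scratch. Our argument for the "only if" half is close to that of [1, Lemma 2.1]. Giving each hidden unit its own portion of the data is an idea familiar from Baum [2].

## 2 Results

### 2.1 Assumptions and notation

A tuple $\vec x=(x_1,\dots,x_N)$ in $\mathbf R^n$ is in *general position* if every $n+1$ or fewer of its points are affinely independent. Such tuples form an open set $\mathcal{GP}(n,N)$. A *random* tuple consists of $N$ independent points drawn from a continuous probability density on $\mathbf R^n$.

We write a *dichotomy* of $\vec x$ as a sequence $\delta\in\{0,1\}^N$. An index $j<N$ is a *transition* of $\delta$ if the *jump* $\delta(j+1)-\delta(j)$ is non-zero. Let $\tau(\delta)$ be the number of transitions. Since $\delta$ is specified by $\delta(1)$ and an arbitrary set of transitions,

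$$\#\{\delta:\tau(\delta)\le m\}=C(N,m).\tag{1}$$

A *threshold unit* computes $\theta(f(x))$, where $f$ is an affine function of its inputs, and $\theta(s)$ is $1$ for $s\ge0$ and $0$ otherwise. A *multilayer perceptron* $F:\mathbf R^n\to\{0,1\}$ is a layered feedforward network whose first hidden layer consists of $h$ threshold units. The $i$-th of these reads $d_i$ of the $n$ coordinates, so there are

$$W\stackrel{\rm def}{=}d_1+\dots+d_h$$

input connections. We call $F$ *fully connected* if $W=nh$. The *counting function* $C_F(\vec x)$ is the number of dichotomies of $\vec x$ that $F$ implements as its weights and biases vary.

The first layer must of course be able to reach the output. We assume that some unit receives all $h$ first-layer outputs $u_1,\dots,u_h$, and either is the output unit or is joined to it by a path. This holds in the usual architecture, of any depth. We use only two facts about the later layers.

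**(A)** The output of $F$ depends only on $u_1,\dots,u_h$.

**(B)** If $u_1+\dots+u_h=\delta+c$ on $\vec x$ for a constant $c$, then the later layers can output $\delta$, using weights that do not depend on $\delta$, $c$ or $\vec x$.

For (B), give the receiving unit weights $1$ and bias $-c-\frac12$. Pass its output along the path with weights $1$ and biases $-\frac12$, and set the other later weights to $0$. This is written for threshold units, but any non-constant activation functions will do.¹

### 2.2 A single unit on a positive tuple

For $y_0,\dots,y_d\in\mathbf R^d$, let $[y_0,\dots,y_d]$ be the determinant whose columns are the vectors $(1,y_r)$. It is non-zero exactly when the points are affinely independent. Call a tuple $\vec x$ in $\mathbf R^d$ *positive* if it is in general position and

$$[x_{j_0},\dots,x_{j_d}]>0\qquad\text{whenever } j_0<\dots<j_d.$$

**Lemma 1** *On a positive tuple in $\mathbf R^d$, a threshold unit with $d$ inputs implements $\delta$ if and only if $\tau(\delta)\le d$.*

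**Proof.** If $d=0$, the unit is constant. If $N\le d$, an affine function can take arbitrary values at the points. So let $N>d\ge1$. For convex combinations $y_r=\sum_j\lambda_{rj}x_j$, multilinearity gives

$$[y_0,\dots,y_d]=\sum_{j_0,\dots,j_d}\lambda_{0j_0}\cdots\lambda_{dj_d}\,[x_{j_0},\dots,x_{j_d}].\tag{2}$$

*Only if.* Let $\delta(j)=\theta(f(x_j))$. After raising the bias slightly, no $f(x_j)$ is zero. Suppose $\delta$ has transitions $i_0<\dots<i_d$. Then $f$ vanishes at an interior point $y_r$ of each segment from $x_{i_r}$ to $x_{i_r+1}$. In (2) we have $j_r\in\{i_r,i_r+1\}$, so $j_0\le\dots\le j_d$ and no term is negative. The term with all $j_r=i_r$ is positive. Thus $f$ vanishes at $d+1$ affinely independent points, so $f\equiv0$, a contradiction.

*If.* Cut the tuple into $d+1$ non-empty consecutive blocks, on each of which $\delta$ is constant. Suppose a convex combination of the points labelled $0$ equals a convex combination of the points labelled $1$. Collecting terms block by block gives an affine dependence among points $y_0,\dots,y_d$, where $y_r$ lies in the convex hull of block $r$ (and is chosen arbitrarily there if the block has weight zero). But now (2) involves only indices $j_0<\dots<j_d$, so $[y_0,\dots,y_d]>0$, a contradiction. Hence the two classes have disjoint convex hulls, and an affine function strictly separates them. $\square$

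### 2.3 Counting on the component of the moment curve

The next two statements contain Theorem 4 and Corollary 5 of [7].

**Theorem 2** *There are a connected component $CC$ of $\mathcal{GP}(n,N)$ and a non-empty open set $U\subset CC$ such that, for every multilayer perceptron $F$:*

*(i) $C_F(\vec x)\le C(N,nh)$ for all $\vec x\in CC$, with equality if $F$ is fully connected;*

*(ii) $C_F(\vec x)=C(N,W)$ for all $\vec x\in U$.*

*In particular, for $N>nh$, the equality $C_F=C(N,nh)$ holds throughout $CC$ if and only if $F$ is fully connected. The equalities remain true with suitable constant weights into all units beyond the first hidden layer.*

**Corollary 3** *With positive probability, a random tuple $\vec x$ satisfies $C_F(\vec x)=C(N,W)$ for every $F$. This number is $C(N,nh)$ when $F$ is fully connected and, if $N>nh$, only then.*

The following lemma passes from single units to the network.

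**Lemma 4** *Suppose that, for each $i$, the $i$-th first-layer unit implements on $\vec x$ exactly the dichotomies with at most $d_i$ transitions. Then $F$ implements exactly the dichotomies with at most $W$ transitions, and can do so with constant later weights. Hence $C_F(\vec x)=C(N,W)$.*

**Proof.** By (A), every transition of the output is a transition of some first-layer unit, so there are at most $W$ of them.

Conversely, let $\tau(\delta)\le W$. Split the transitions of $\delta$, in order, into consecutive groups $T_1,\dots,T_h$ with $0\le|T_i|\le d_i$. Within $T_i$ the jumps of $\delta$ alternate between $+1$ and $-1$, so some $u_i\in\{0,1\}^N$ has these jumps and no others. Unit $i$ can implement $u_i$. The sequences $u_1+\dots+u_h$ and $\delta$ have the same jumps, so they differ by a constant. Now apply (B), and count by (1). $\square$

**Example 1.** For $d_1=d_2=3$ and $\delta=0101010$ we get $u_1=0101111$ and $u_2=1111010$. Their sum is $1212121$, which exceeds $\delta$ by $1$ in every place. $\square$

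**Proof of Theorem 2.** Take the points

$$p_j=(M^j,M^{2j},\dots,M^{nj}),\qquad j=1,\dots,N,$$

on the moment curve $t\mapsto(t,\dots,t^n)$. The matrix with columns $(1,p_j)$ has entries $M^{lj}$, where $0\le l\le n$. Its minor on rows $l_0<\dots<l_k$ and columns $j_0<\dots<j_k$ is

$$\sum_{\pi}\operatorname{sgn}(\pi)\,M^{\,l_0j_{\pi(0)}+\dots+l_kj_{\pi(k)}}.$$

Swapping an inverted pair of $\pi$ strictly increases the exponent, so the identity permutation alone gives the leading term. Fix $M$ so large that all these minors are positive. Then $\vec p=(p_1,\dots,p_N)$ is a positive tuple, and so is its projection onto any set of coordinates.

Let $CC$ be the component of $\mathcal{GP}(n,N)$ containing $\vec p$; this is the component used in [7].² Let $U$ consist of those tuples in $CC$ whose coordinate projections are all positive. Then $U$ is open and contains $\vec p$.

(i) Each determinant $[x_{j_0},\dots,x_{j_n}]$ with $j_0<\dots<j_n$ is continuous and non-zero on the connected set $CC$, and is positive at $\vec p$. So every tuple in $CC$ is positive. For fully connected $F$, Lemmas 1 and 4 give $C_F=C(N,nh)$ on $CC$. Deleting connections cannot increase $C_F$.

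(ii) For $\vec x\in U$, the $i$-th unit sees a positive tuple in $\mathbf R^{d_i}$, so Lemmas 1 and 4 apply again.

Finally, if $W<nh<N$, then $C(N,nh)-C(N,W)\ge2\binom{N-1}{nh}>0$. This gives the "only if" assertion. The assertion about constant weights is part of Lemma 4. $\square$

**Proof of Corollary 3.** The tuples $(ap_1+z,\dots,ap_N+z)$ with $a>0$ and $z\in\mathbf R^n$ have all their coordinate projections positive. They form a connected set containing $\vec p$, so they lie in $U$. Choose an open ball $B$ on which the density is positive. One of these tuples lies in $B^N$. Thus $U\cap B^N$ is non-empty and open, and has positive probability. $\square$

## 3 Discussion

### 3.1 A bound on Cover's capacity

Cover's capacity $Cap(F)$ is the largest $N$ for which $C_F(\vec x)\ge2^{N-1}$ with probability $1$. By the symmetry of the binomial coefficients, $C(N,W)\ge2^{N-1}$ exactly when $N\le2(W+1)$. Corollary 3 therefore gives:

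**Corollary 5** $Cap(F)\le2(W+1)$.

For $W=nh$ this is the upper bound in [7, Theorem 7]. For smaller $W$ it bears on a question in [7, Section 3.5]: thinning out the input connections cannot raise the capacity above two patterns per adjustable parameter.

### 3.2 A comparison with the original argument

In [7], the count is carried from the moment curve to the rest of $CC$ by the local constancy theorem (Theorem 2 there). Here it is enough that a non-vanishing continuous function keeps its sign on a connected set.

The technical Lemma 6 of [7] has three parts. Its first part constructs the hyperplanes and an output unit whose parameters depend on the parities of $n$ and $h$. Here the hyperplanes come from separating convex hulls, and the first-layer outputs are simply added. Its second part shows that no input weight can vanish. This needs no separate argument here, since a unit with fewer inputs is just Lemma 1 in a lower dimension. Its third part, the bound on transitions, comes from the same expansion (2).

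This comparison is with the proof as outlined in [7]. We have not had access to the text of [8], and so claim no priority for Theorem 2(ii) or Corollary 5.

### 3.3 The scope of the equality clause

The proviso $N>nh$ is taken from the abstract of [7]. We have proved that full connection is necessary for equality throughout $CC$, and also for equality at any single tuple of $U$. It is not necessary at every single tuple of $CC$, so the theorem cannot be read in that sense.

**Example 2.** Let $n=h=2$, with one hidden layer and a threshold output. Let the first hidden unit read both coordinates and the second read only the second coordinate. The five points $(t,t^2)$, $t=-2,-1,0,1,3$, form a tuple in $CC$. The first unit implements every dichotomy with at most two transitions. The second implements $00100$ and $00001$. Up to complementation, the dichotomies with more than two transitions are

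$$10000\vee00100,\quad 10001\vee00100,\quad 01000\vee00001,\quad 01100\vee00001,\quad 00100\vee00001.$$

So $C_F=32=C(5,4)$ at this tuple, although a connection is missing. On $U$ the same network has $C_F=C(5,3)=30$. In particular, constancy on components can fail for partially connected networks. $\square$

As in [7, Lemma 6], the later weights are constant but a bias may depend on $\delta$. This is unavoidable. For $n=1$ and $h=2$, a fixed output unit yielding both $010$ and $101$ would have to be $0$ on one diagonal of $\{0,1\}^2$ and $1$ on the other. No threshold unit does this.

### 3.4 A remaining question

It is asked in [7] whether, for fully connected networks, $C(N,nh)$ bounds the counting function from below on the other components as well. Our proof does not decide this, since Lemma 1 depends on positivity.

## Footnotes

¹ Let a unit on the path have a non-constant activation $\sigma$. Fix $\alpha,\beta$ with $\sigma(\alpha)\ne\sigma(\beta)$, taking $\sigma(\alpha)=0$ and $\sigma(\beta)=1$ for the binary output unit. Given a signal $s\delta+s'$ with $s\neq0$, the weight $(\beta-\alpha)/s$ and a suitable bias make the unit output $(\sigma(\beta)-\sigma(\alpha))\delta+\sigma(\alpha)$, a signal of the same form. Starting from the sum $\delta+c$, this proves (B).

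² All tuples on the moment curve with parameters $t_1<\dots<t_N$ are in general position, because polynomials of degree at most $n$ interpolate arbitrary values at $n+1$ points. These tuples form a connected set, so they all lie in one component.
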